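# Very tight embeddings into symmetric sequence spaces between $\ell_1$ and $\ell_2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every $n$-dimensional subspace of $\mathbb R^N$ is normed by one set of at most $n+\varepsilon N$ coordinates, with constant $C\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}$, simultaneously in all exact interpolation norms between $\ell_1$ and $\ell_2$. We characterize the symmetric norms that admit such a restriction theorem with a dimension-free constant. They include all symmetric norms of cotype 2. For Orlicz sequence spaces, cotype 2 is necessary even if arbitrary linear embeddings are allowed.

## 1 Introduction

In 1977 B. S. Kashin [K] showed that $\ell_2^n$ embeds into $\ell_1^{(1+\varepsilon)n}$ with a distortion depending only on $\varepsilon$. After W. B. Johnson and G. Schechtman [J-S1] embedded $\ell_p^n$, $1<p<2$, into $\ell_1^{Cn}$, V. Milman and G. Schechtman asked whether $C$ can be lowered to $1+\varepsilon$ there too. A. Naor and A. Zvavitch [N-Z] achieved this with distortion a power of $\log n$. Johnson and Schechtman [J-S2] settled the question. They used a theorem of J. Bourgain, N. Kalton and L. Tzafriri [B-K-T], which allows one to discard coordinates of any subspace of $\ell_p^N$, $1\le p<2$, of proportional codimension.

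O. Friedland and O. Guédon [F-G] later obtained polynomial dependence on $\varepsilon$ for embeddings of $\ell_p^n$. Recently V. Reis and T. Rothvoss [R-R] for $p=1$, and F. Dai and E. Kosov [D-K] for $1<p<2$, embedded every $n$-dimensional subspace of $L_p$ almost isometrically into $\ell_p^{Cn}$. Simultaneous discretization of the $L_p$ norms with linearly many points is treated in [Sim].

These results on general subspaces all concern $\ell_p$ norms. We ask which property of the target norm makes the passage from $Cn$ to $(1+\varepsilon)n$ possible. For restriction to coordinates in symmetric spaces we give a complete answer. It turns out that the coordinates can be chosen without knowing the norm.

A *symmetric norm* is a norm on the finitely supported real sequences that is invariant under permutations and changes of sign. For $0<r\le1$, an *$r$-convex symmetric quasi-norm* is one of the form $\|x\|_E=\||x|^r\|_F^{1/r}$, where $F$ is a symmetric norm. We write $E^N$ for $(\mathbb R^N,\|\cdot\|_E)$. We say that $E$ satisfies the *block inequality* with constant $M$ if
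$$\big\|(\|y_{I_1}\|_2,\|y_{I_2}\|_2,\dots)\big\|_E\le M\|y\|_E \tag{1}$$
for all $y$ and all disjoint sets $I_1,I_2,\dots$. Here $y_I$ is the restriction of $y$ to $I$.

Inequality (1) holds with $M=1$ for $\ell_p$, $0<p\le2$, and for every exact interpolation norm between $\ell_1$ and $\ell_2$. It holds with some $M$ for every symmetric norm of cotype 2 (see Section 4).

Let $\sigma_s(x)$ be the Euclidean distance from $x$ to the set of vectors with at most $s$ nonzero coordinates.

**Theorem 1** *There is a universal constant $C$ with the following property. Let $X$ be an $n$-dimensional subspace of $\mathbb R^N$, let $0<\varepsilon\le1$, and put $\Lambda=\log(e/\varepsilon)$ and $L=\lceil C\Lambda/\varepsilon\rceil$. There is a set $S$ of at most $n+\varepsilon N$ coordinates such that for every $x\in X$:*

*(i) $\sigma_{Ls}(x)\le C\varepsilon^{-1}\sigma_s(x_S)$ for $s=0,1,2,\dots$;*

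*(ii) $\|x\|_E\le CM\varepsilon^{-1}\sqrt\Lambda\,\|x_S\|_E$ for every symmetric norm satisfying (1);*

*(iii) $\|x\|_E\le CM\varepsilon^{-1}(2L)^{1/r}\|x_S\|_E$ for every $r$-convex symmetric quasi-norm satisfying (1).*

Part (i) says that a vector of $X$ which is nearly sparse on $S$ is nearly sparse everywhere, at all levels of sparsity at once. The case $s=0$ is a dual form of the restricted invertibility theorem of D. Spielman and N. Srivastava [S-S]. The factor $L$ and the dependence on $\varepsilon$ in (ii) are optimal up to the logarithms.

**Corollary** *Let $E$ be a symmetric norm satisfying (1), let $0<\varepsilon\le1$ and let $K\ge1$. An $n$-dimensional space that embeds into $E^{\lfloor Kn\rfloor}$ with distortion $D$ embeds into $E^{\lfloor(1+\varepsilon)n\rfloor}$ with distortion at most*
$$CMD\,\frac K\varepsilon\sqrt{\log\frac{eK}\varepsilon}.$$
*Every $d$-dimensional quotient of $E^N$ contains a copy of $E^m$, for some $m\ge d-\varepsilon N$, with distortion at most $CM\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}$.*

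The block inequality is also necessary, even for discarding a small proportion of the coordinates.

**Theorem 2** *For an $r$-convex symmetric quasi-norm $E$, and in particular for a symmetric norm, the following are equivalent.*

*(a) $E$ satisfies the block inequality.*

*(b) For every $\varepsilon>0$ there is $D$ such that, for all $n\le N$, every $n$-dimensional $X\subset\mathbb R^N$ admits a set $S$ with $|S|\le n+\varepsilon N$ and $\|x\|_E\le D\|x_S\|_E$ on $X$.*

*(c) There are $\theta<1$ and $D$ such that, for all $n$, every $n$-dimensional $X\subset\mathbb R^{2n}$ admits a set $S$ with $|S|\le2\theta n$ and $\|x\|_E\le D\|x_S\|_E$ on $X$.*

For arbitrary linear embeddings we prove a weaker necessary condition, which completes the picture for Orlicz spaces. Put $\lambda(N)=\|e_1+\dots+e_N\|_E$. An Orlicz function $\varphi$ is convex, vanishes only at $0$, and is normalized by $\varphi(1)=1$.

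**Theorem 3** *Let $E$ be a symmetric norm, and consider the following condition.*

*(d) There are $\theta<1$ and $D$ such that, for all $n$, every $n$-dimensional subspace of $E^{2n}$ embeds with distortion $D$ into some $E^m$ with $m\le2\theta n$.*

*Condition (d) implies that for some $C_E$,*
$$\|x\|_E\le C_E\frac{\lambda(N)}{\sqrt N}\|x\|_2\qquad(N\ge1,\ x\in\mathbb R^N). \tag{2}$$
*If $E$ is an Orlicz norm, then each of (a), (b), (c), (d) holds if and only if $E$ has cotype 2.*

The proof of Theorem 1 keeps $n$ coordinates of maximal determinant and halves the others repeatedly. A general symmetric norm sees all scales of a vector, so each halving has to work at all scales together. We first find signs that work up to an additive error, which is a statement about one scale. We then take second differences at a nearly worst vector. This removes the additive error at the cost of a few exceptional coordinates, which are passed to the next round.

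Second differences at an extremum are used for $L_p$ norms in [D-K, Lemma 3.1], in an argument adapted there from [B-K-M-T]. Lemma 3 is from [R-R]. The splitting in Lemma 6 is a standard device of interpolation theory, see [C]. Lemma 8 is a counting argument of the kind introduced by E. Gluskin [G].

## 2 The main lemmas

The letters $C,c$ denote positive universal constants. We work with two even, 1-Lipschitz functions:
$$H_0(t)=\int_0^1(1-\cos ut)\,du=1-\frac{\sin t}t,\qquad H_1(t)=\frac12\int_{-1}^1|t+u|\,du-\frac12 .$$
We have
$$\tfrac17\min(t^2,1)\le H_0(t)\le2\min(t^2,1).$$
The convex function $H_1$ equals $t^2/2$ for $|t|\le1$ and $|t|-1/2$ otherwise.

Put $\Delta H(v,t)=\frac12\big(H(v+t)+H(v-t)\big)-H(v)$. Then
$$\Delta H_0(v,t)=\int_0^1\cos(uv)(1-\cos ut)\,du,\qquad \Delta H_1(v,t)=\frac12\int_{v-1}^{v+1}(|t|-|u|)_+\,du .$$
The last integrand is even and nonincreasing in $|u|$. Hence both functions satisfy
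$$|\Delta H(v,t)|\le H(t),\qquad \Delta H(v,t)\ge(1-\kappa)H(t)\quad\text{if }|v|\le\kappa\le1. \tag{3}$$

**Lemma 1** *Let $H$ be $H_0$ or $H_1$, and let $\Phi(t)=aH(\alpha t)$ with $a,\alpha>0$. Let $B$ be an $m\times n$ matrix, $0<\kappa\le1/50$ and $\eta=\kappa^4$. Suppose that $\xi\in\{-1,1\}^m$ satisfies*
$$\sum_j\xi_j\ge-\eta m,\qquad \sum_j\xi_jH((By)_j)\le\sum_i\Phi(y_i)+\eta m\quad(y\in\mathbb R^n). \tag{4}$$
*Then there is a set $J$ with $|J|\le(\frac12+8\kappa)m$ such that for all $y\in\mathbb R^n$,*
$$\sum_{j=1}^mH((By)_j)\le(2+4\kappa)\sum_{j\in J}H((By)_j)+2\sum_i\Phi(y_i).$$

**Proof:** Define
$$F(y)=\sum_j(\xi_j-\kappa)H((By)_j)-\sum_i\Phi(y_i).$$
Then $F(0)=0$, and (4) gives $F(y)\le\eta m-\kappa\sum_jH((By)_j)$. Choose $y^l$ with $0\le F(y^l)\to\sup F$. We have $\sum_jH((By^l)_j)\le\kappa^3m$. Since $H(t)\ge\kappa^2/7$ for $|t|\ge\kappa$, the set
$$U=\{j:|(By^l)_j|>\kappa\}$$
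has at most $7\kappa m$ elements. After passing to a subsequence, $U$ does not depend on $l$. The set $J=U\cup\{j:\xi_j=-1\}$ has the required size.

Fix $y$ and put $z=By$. As $l\to\infty$,
$$\tfrac12\big(F(y^l+y)+F(y^l-y)\big)-F(y^l)\le o(1).$$
By (3), $\Delta\Phi(v,t)\le\Phi(t)$ for all $v,t$. Therefore
$$\sum_j(\xi_j-\kappa)\,\Delta H((By^l)_j,z_j)\le\sum_i\Phi(y_i)+o(1).$$
Again by (3), the $j$-th term on the left is at least $(1-\kappa)^2H(z_j)$ if $j\notin J$, and at least $-(1+\kappa)H(z_j)$ if $j\in J$. Thus
$$(1-\kappa)^2\sum_{j\notin J}H(z_j)\le(1+\kappa)\sum_{j\in J}H(z_j)+\sum_i\Phi(y_i).$$
The lemma follows, since $(1+\kappa)(1-\kappa)^{-2}\le1+4\kappa$ and $(1-\kappa)^{-2}\le2$. ∎

We next produce signs satisfying (4). In Lemmas 2, 4 and 5 we assume the following, where $\eta_0$ is a sufficiently small universal constant.

$(*)$ $B$ is an $m\times n$ matrix with columns $b_1,\dots,b_n$, and all its square minors have absolute value at most 1. Moreover $m,n\le N$, $0<\eta\le\eta_0$ and $m\ge\eta^{-9}$.

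**Lemma 2** *Under $(*)$ there are signs satisfying (4) with $H=H_0$ and $\Phi(t)=aH_0(\alpha t)$, where*
$$a=14\eta^{-4}\log(eN/m),\qquad a\alpha^2=2000\,\eta^{-8}N/m.$$

**Proof:** Let $d=\lceil\eta^3m\rceil$, and let $s_1\ge s_2\ge\dots$ be the singular values of $B$, extended by zeros. By the Cauchy–Binet formula,
$$s_d^{2d}\le(s_1\cdots s_d)^2\le\binom md\binom nd ,$$
so $s_d\le e\eta^{-3}\sqrt{N/m}$. Hence there is a subspace $V\subset\mathbb R^m$ of dimension at most $d$ such that
$$\operatorname{dist}_2(By,V)\le e\eta^{-3}\sqrt{N/m}\,\|y\|_2\qquad(y\in\mathbb R^n).$$

Since $H_0\le2$, we need only consider $y$ with $\sum_i\Phi(y_i)\le2m$. For such $y$ we have $\sum_i\min(\alpha^2y_i^2,1)\le14m/a$. So the set $U=\{i:|\alpha y_i|>1\}$ has at most $u=\eta^4m/\log(eN/m)$ elements, and $\|y_{U^c}\|_2^2\le14m/(a\alpha^2)$. It follows that $By$ is within Euclidean distance $\eta\sqrt m/4$, hence within $\ell_1$ distance $\eta m/4$, of
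$$V_U=V+\operatorname{span}\{b_i:i\in U\}.$$
Each $V_U$ has dimension at most $3\eta^3m$. The number of possible sets $U$ is at most $(eN/u)^u\le e^{\eta^3m}$.

The function $H_0$ is 1-Lipschitz and $|H_0(t)-1|\le1/|t|$. So there is a right-continuous step function $\tilde H:\mathbb R\to[0,2]$, with at most $C\eta^{-2}$ jumps, such that $|H_0-\tilde H|\le\eta/4$. For $v\in V_U$, the vector $(\tilde H(v_j))_{j\le m}$ is determined by the truth values of at most $C\eta^{-2}m$ affine inequalities. On a space of dimension at most $d'\le q$, a family of $q$ affine inequalities has at most $(eq/d')^{d'}$ patterns of truth values. Taking all $U$ together, we get at most $\exp(C\eta^3m\log(1/\eta))$ such vectors.

Take uniformly random signs. For each of these vectors, Hoeffding's inequality gives
$$P\Big(\sum_j\xi_j\tilde H(v_j)>\eta m/2\Big)\le e^{-\eta^2m/32}.$$
Also $P(\sum_j\xi_j<-\eta m)\le e^{-\eta^2m/2}$. For small $\eta_0$, some choice of signs avoids all these events. For this choice and every $y$ under consideration,
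$$\sum_j\xi_jH_0((By)_j)\le\frac{\eta m}4+\frac{\eta m}4+\frac{\eta m}2=\eta m.\qquad∎$$

The function $H_1$ is unbounded, and for it we use volume instead of counting. The next lemma is a case of [R-R, Theorem 17]. We include its short proof. Write $h_K$ for the support function of $K$.

**Lemma 3** *If $K\subset\mathbb R^m$ is a symmetric convex body and $\xi$ is uniform on $\{-1,1\}^m$, then*
$$P\Big(\sum_j\xi_j|z_j|\le h_K(z)\text{ for all }z\in\mathbb R^m\Big)\ge\frac{\operatorname{vol}K}{\operatorname{vol}(K+[-1,1]^m)}.$$

**Proof:** Put $K_0=K$. Let $K_j=K_{j-1}+[-e_j,e_j]$ if $\xi_j=-1$, and $K_j=(K_{j-1}+e_j)\cap(K_{j-1}-e_j)$ if $\xi_j=1$. A chord of length $t$ in direction $e_j$ acquires length $t+2$ or $(t-2)_+$. Hence $\mathbb E\operatorname{vol}K_m\ge\operatorname{vol}K$.

Always $K_m\subset K+[-1,1]^m$, so $K_m$ is nonempty with at least the stated probability. In that case it is symmetric, and for all $z$,
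$$0\le h_{K_m}(z)\le h_K(z)-\sum_j\xi_j|z_j|.\qquad∎$$

**Lemma 4** *Let $B$ be as in $(*)$ and let $\delta>0$. There is a symmetric matrix $Q\succeq I$ such that $\det Q\le e^{\delta m}$ and $\langle Q^{-1}b_i,b_i\rangle\le4/\delta$ for all $i$.*

**Proof:** For $t\in[0,\infty)^n$ put $Q(t)=I+\sum_it_ib_ib_i^T$ and $\tau=\sum_it_i$. By the Cauchy–Binet formula,
$$\det Q(t)\le\sum_{d\ge0}\binom md\frac{\tau^d}{d!}\le\sum_{d\ge0}\frac{(m\tau)^d}{(d!)^2}\le e^{2\sqrt{m\tau}}.$$
So $\log\det Q(t)-4\tau/\delta$ attains its maximum, which is nonnegative. At a maximizer, $4\tau/\delta\le\log\det Q\le2\sqrt{m\tau}$, whence $\log\det Q\le\delta m$. The right derivative in $t_i$ there equals $\langle Q^{-1}b_i,b_i\rangle-4/\delta$, and it is nonpositive. ∎

**Lemma 5** *Under $(*)$ there are signs satisfying (4) with $H=H_1$ and*
$$\Phi(t)=\frac mN H_1(\alpha t),\qquad \alpha\le C\eta^{-6}\frac Nm\sqrt{\log\frac{eN}m}.$$

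**Proof:** Put $\delta=\eta^2/9$, so that $m\ge4\delta^{-4}$. Put
$$\beta=4\delta^{-3/2}\sqrt{2\log\frac{2N}{\delta m}},\qquad W=\Big\{w\in\mathbb R^m:\ \max_i|\langle w,b_i\rangle|\le\beta,\ \Big|\sum_jw_j\Big|\le\delta m\Big\}.$$
Take $Q$ from Lemma 4, let $T=(2/\delta)Q^{-1/2}$, and let $g$ be a standard Gaussian vector.

The standard deviation of $\langle Tg,b_i\rangle$ is at most $4\delta^{-3/2}$. That of $\sum_j(Tg)_j$ is at most $2\sqrt m/\delta\le\delta m$. By Šidák's inequality [Si], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$P(Tg\in W)\ge\frac12\Big(1-\frac{\delta m}{2N}\Big)^n\ge\frac12e^{-\delta m}.$$

Let $\rho=\sqrt m/2$. Then $P(\|g\|_2<\rho)\le e^{-m/4}$. If $Tg\in W$ and $\|g\|_2\ge\rho$, the segment from $0$ to $\rho g/\|g\|_2$ lies in $T^{-1}W$. So the proportion of the ball $\rho B_2^m$ that lies in $T^{-1}W$ is at least $\frac12e^{-\delta m}-e^{-m/4}\ge e^{-2\delta m}$.

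The body $K=W\cap T(\rho B_2^m)$ is therefore contained in $(\sqrt m/\delta)B_2^m$ and has at least $e^{-3\delta m}$ times its volume. Since $[-1,1]^m\subset\sqrt mB_2^m$,
$$\frac{\operatorname{vol}K}{\operatorname{vol}(K+[-1,1]^m)}\ge e^{-3\delta m}(1+\delta)^{-m}\ge e^{-4\delta m}.$$
On the other hand, $P(\sum_j\xi_j<-\eta m)\le e^{-9\delta m/2}$. By Lemma 3 there are signs with $\sum_j\xi_j\ge-\eta m$ such that for all $y\in\mathbb R^n$ and $u\in\mathbb R$,
$$\sum_j\xi_j|(By)_j+u|\le h_K\big(By+(u,\dots,u)\big)\le\beta\|y\|_1+\delta m|u|.$$
Averaging over $u\in[-1,1]$ gives
$$\sum_j\xi_jH_1((By)_j)\le\beta\|y\|_1+\frac{\delta m}2+\frac{\eta m}2 .$$
Finally put $\alpha=\beta N/(\delta m)$. From $|t|\le H_1(t)+\frac12$ we get
$$\beta\|y\|_1\le\frac{\delta m}N\sum_iH_1(\alpha y_i)+\frac{\delta m}2 .$$
As $\delta\le\eta/2$, this proves (4). ∎

The following lemma passes from such inequalities to symmetric norms. Note that necessarily $M\ge1$ in (1).

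**Lemma 6** *Let $E$ be an $r$-convex symmetric quasi-norm satisfying (1). Let $x,y$ be nonnegative, nonincreasing and finitely supported.*

*(i) If $T=\{s:\sum_{i\ge s}x_i^2\le\sum_{i\ge s}y_i^2\}$, then $\|x_T\|_E\le2^{1/r}\cdot2M\|y\|_E$.*

*(ii) If $r=1$ and $\sum_iH_1(\tau x_i)\le\sum_iH_1(\tau y_i)$ for all $\tau>0$, then $\|x\|_E\le10M\|y\|_E$.*

**Proof:** (i) The coordinates with $x_s\le2y_s$ form a vector of quasi-norm at most $2\|y\|_E$. Let $s\in T$ with $x_s>2y_s$. The interval $\big(\sum_{l>s}x_l^2,\sum_{l\ge s}x_l^2\big]$ is covered by the cells $\big(\sum_{l>i}y_l^2,\sum_{l\ge i}y_l^2\big]$ with $i\ge s$. Each of these cells has length less than $x_s^2/4$.

Let $I_s$ index the nonempty cells contained in this interval. At most two other cells meet it, so $\|y_{I_s}\|_2^2\ge x_s^2/2$. The sets $I_s$ are disjoint. By (1), these coordinates $x_s$ form a vector of quasi-norm at most $\sqrt2M\|y\|_E$. The claim follows, since $\|\cdot\|_E^r$ is subadditive.

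(ii) We may assume $y\ne0$. Put
$$h_s(x)=\sum_{i\le s}x_i,\qquad t_s(x)=\Big(s\sum_{i\ge s}x_i^2\Big)^{1/2}.$$
Fix $s\ge1$, and let $\rho=\max(h_s(y),t_s(y))$ and $\tau=s/\rho$. Since $H_1(t)\le\min(|t|,t^2/2)$, the hypothesis gives $\sum_iH_1(\tau x_i)\le3s/2$. Hence $\tau h_s(x)\le2s$, and so $\tau x_s\le2$. Since $H_1(t)\ge3t^2/8$ on $[0,2]$, we also get $t_s(x)\le2\rho$. Thus, with $y'=2y$, every $s$ satisfies
$$h_s(x)\le h_s(y')\quad\text{or}\quad t_s(x)\le t_s(y').$$

Let $P$ be the set of $s$ satisfying the first alternative. On a maximal interval of indices outside $P$, the sum of $x_i-y_i'$ is positive. Deleting these intervals, we see that $\sum_{i\in P,\,i\le s}(x_i-y'_i)\le0$ for all $s\in P$. So $x_P$ is weakly majorized by $y'_P$, and $\|x_P\|_E\le\|y'\|_E$. By (i), the rest of $x$ has norm at most $4M\|y'\|_E$. ∎

The last two lemmas serve the converse statements.

**Lemma 7** *Let $0\ne y\in\mathbb R^d$. There is a subspace $Y\subset\mathbb R^{2^{d+1}}$ of dimension $2^d$ with the following property. For each coordinate $j$, some $x\in Y$ has $x_j=\|y\|_2$, while its other coordinates are, up to order and signs, $y_1,\dots,y_d$ and zeros.*

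**Proof:** On $\mathbb R^{\{0,1\}^d}$ consider the Clifford matrices
$$C_ie_\omega=(-1)^{\omega_1+\dots+\omega_{i-1}}e_{\omega^{(i)}},$$
where $\omega^{(i)}$ is $\omega$ with the $i$-th bit changed. They anticommute and $C_i^2=I$. So $O=\|y\|_2^{-1}\sum_iy_iC_i$ satisfies $O^2=I$. The graph $Y=\{(v,Ov)\}$ contains both $\|y\|_2(e_\omega,Oe_\omega)$ and $\|y\|_2(Oe_\omega,e_\omega)$, and these are the required vectors. ∎

**Lemma 8** *Let $E$ be a symmetric norm and $N=6n$. Put $b=\max\{\|x\|_E:x\in B_2^N\}$ and $\mu=\mathbb E\|g\|_E$, where $g$ is standard Gaussian in $\mathbb R^N$. If every $n$-dimensional subspace of $E^N$ embeds into $E^{2n}$ with distortion $D$, then $b\sqrt n\le CD^5\mu$.*

**Proof:** Put $R=b\sqrt n/\mu$ and assume $R\ge1$. Let $G$ be a standard Gaussian $N\times n$ matrix. Its expected Euclidean operator norm is at most $4\sqrt n$. By Markov's inequality, with probability at least $1/2$ the matrix $G$ is injective and
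$$\|G:\ell_2^n\to E^N\|\le16R\mu,\qquad\int_{S^{n-1}}\|Gv\|_E\,dv\le4\mu,$$
where $dv$ is the uniform probability measure. In that case there is $T:\mathbb R^n\to E^{2n}$ with $\|Gv\|_E\le\|Tv\|_E\le D\|Gv\|_E$ for all $v$. It belongs to the fixed set
$$\mathcal T=\Big\{T:\ \|T:\ell_2^n\to E^{2n}\|\le16DR\mu,\ \int_{S^{n-1}}\|Tv\|_E\,dv\le4D\mu\Big\}.$$
By a volume comparison, $\mathcal T$ contains a $\mu$-net in this operator norm with at most $(33DR)^{2n^2}$ elements. For a net point $T'$, define a convex body $K\subset\mathbb R^n$ by $h_K(v)=\|T'v\|_E+\mu\|v\|_2$. Urysohn's inequality gives $\operatorname{vol}K\le(5D\mu)^n\operatorname{vol}B_2^n$.

Thus, with probability at least $1/2$, one of these bodies satisfies $\|Gv\|_E\le h_K(v)$ for all $v$. This means that $G^Tu\in K$ for every $u$ in the unit ball of $(E^N)^*$.

That ball contains a vector of Euclidean length $b$, together with its signed permutations. Their mean squared distance from any subspace of dimension at most $N/2$ is at least $b^2/2$. So the ball contains $u_1,\dots,u_{3n}$, each at distance at least $b/\sqrt2$ from the span of its predecessors. Given $G^Tu_1,\dots,G^Tu_{i-1}$, the vector $G^Tu_i$ has density at most $(\pi b^2)^{-n/2}$. It therefore lies in a given $K$ with conditional probability at most $(12D/R)^n$. We conclude that
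$$\tfrac12\le(33DR)^{2n^2}(12D/R)^{3n^2},$$
and so $R\le CD^5$. ∎

## 3 Proof of the theorems

**Proof of Theorem 1:** We may assume $0<n<N$. We first find $S$ such that for all $x\in X$,
$$\sum_{j=1}^N\min(x_j^2,1)\le\sum_{j\in S}\min(\beta^2x_j^2,\gamma),\qquad \beta=\frac C\varepsilon,\quad\gamma=\frac{C\Lambda}\varepsilon, \tag{5}$$
$$\sum_{j=1}^NH_1(x_j)\le\sum_{j\in S}H_1\big(C\varepsilon^{-1}\sqrt\Lambda\,x_j\big). \tag{6}$$

Write $X$ as the range of an $N\times n$ matrix, and let $S_0$ be a set of $n$ rows whose determinant has maximal absolute value. Change the basis so that these rows form the identity. After reordering coordinates, $X=\{(y,By):y\in\mathbb R^n\}$ with $y=x_{S_0}$. Every square minor of $B$ is, up to sign, an $n\times n$ minor of the whole matrix. So it has absolute value at most 1.

Put $k=\varepsilon N/2$ and $\kappa_*=\min(1/50,\eta_0^{1/4})$. Suppose first that $k<\kappa_*^{-36}$, so that $N\le C/\varepsilon$. Since $|x_j|\le\|y\|_1$ for all $j$, the Cauchy–Schwarz inequality and convexity give
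$$\sum_j\min(x_j^2,1)\le\sum_i\min(N^2y_i^2,N),\qquad\sum_jH_1(x_j)\le\sum_iH_1(Ny_i).$$
In this case $S=S_0$ works.

Now suppose $k\ge\kappa_*^{-36}$, and fix $H\in\{H_0,H_1\}$. Let $J_0$ be the set of all rows of $B$. As long as $m_\nu=|J_\nu|>k$, put
$$q_\nu=k/m_\nu,\qquad\kappa_\nu=\kappa_*q_\nu^{1/80},\qquad\eta_\nu=\kappa_\nu^4.$$
Then $m_\nu\ge\eta_\nu^{-9}$, so the rows of $B$ in $J_\nu$ satisfy $(*)$. Apply Lemma 2 or Lemma 5 to them, and then Lemma 1. This gives a function $\Phi_\nu$ and a set $J_{\nu+1}\subset J_\nu$.

Since $m_{\nu+1}\le\frac23m_\nu$, the process stops at some index $\bar\nu$, with a set $J=J_{\bar\nu}$ of size at most $k$. Moreover $q_\nu\le(2/3)^{\bar\nu-1-\nu}$. So every fixed positive power of $q_\nu$ has a bounded sum over $\nu<\bar\nu$.

Let $W_\nu=\prod_{l<\nu}(2+4\kappa_l)$. Then
$$W_\nu m_\nu\le N\prod_{l<\nu}(1+2\kappa_l)(1+16\kappa_l)\le CN.$$
Also $W_{\bar\nu}\le C/\varepsilon$, since either $\bar\nu=0$, or $W_{\bar\nu}\le3W_{\bar\nu-1}$ and $m_{\bar\nu-1}>k$. Combining the inequalities from Lemma 1, we obtain
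$$\sum_{j\in J_0}H(x_j)\le\frac C\varepsilon\sum_{j\in J}H(x_j)+C\sum_{i=1}^n\sum_{\nu<\bar\nu}\frac N{m_\nu}\Phi_\nu(y_i). \tag{7}$$

Here $N/m_\nu=2q_\nu/\varepsilon$ and $\eta_\nu=\kappa_*^4q_\nu^{1/20}$. For $H=H_0$, Lemma 2 gives
$$\frac N{m_\nu}\Phi_\nu(t)\le C\min\big(q_\nu^{8/5}\varepsilon^{-2}t^2,\ q_\nu^{4/5}\varepsilon^{-1}\Lambda\big).$$
Sum over $\nu$ and add the coordinates in $S_0$. Then (7) yields (5) for the set $S_0\cup J$.

For $H=H_1$, Lemma 5 gives
$$\frac N{m_\nu}\Phi_\nu(t)\le H_1\big(Cq_\nu^{7/10}\varepsilon^{-1}\sqrt\Lambda\,t\big).$$
By convexity, $H_1$ is superadditive on $[0,\infty)$, and $aH_1(t)\le H_1(at)$ for $a\ge1$. So (7) yields (6) for the corresponding set $S_0\cup J$.

Let $S$ be the union of the two sets. Then $|S|\le n+2k=n+\varepsilon N$, and both (5) and (6) hold.

To prove (i), apply (5) to $\tau x$. For every $s\ge0$ and $\tau>0$ we get
$$\sum_j\min(\tau^2x_j^2,1)\le\gamma s+\beta^2\tau^2\sigma_s(x_S)^2 .$$
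For $s=0$, take $\tau$ small. For $s\ge1$, take any $\rho>\sigma_s(x_S)$ and $\tau^2=\gamma s/(\beta\rho)^2$. The right side is then at most $2\gamma s$. So at most $2\gamma s$ coordinates satisfy $|\tau x_j|>1$, and the squares of the remaining $x_j$ sum to at most $2\gamma s/\tau^2=2\beta^2\rho^2$. Thus $\sigma_{Ls}(x)\le\sqrt2\beta\,\sigma_s(x_S)$ whenever $L\ge2\gamma$.

Part (ii) follows from (6), applied to all multiples of $x$, and from Lemma 6(ii).

For (iii), let $x^*$ be the decreasing rearrangement of $|x|$. Split it into the $L$ sequences $x^{(l)}=(x^*_{l+Li})_{i\ge0}$, $1\le l\le L$. For every $s$,
$$\sigma_s(x^{(l)})\le\sigma_{Ls}(x)\le\sqrt2\beta\,\sigma_s(x_S).$$
Lemma 6(i) gives $\|x^{(l)}\|_E^r\le2\big(2\sqrt2\,M\beta\|x_S\|_E\big)^r$. It remains to sum over $l$. ∎

**Proof of the Corollary:** For the first assertion, apply Theorem 1(ii) with $\varepsilon/K$ in place of $\varepsilon$. For the second, write the quotient as $E^N/X$, take $S$ from Theorem 1, and let $D_0$ be the constant in (ii). Then $|S^c|\ge d-\varepsilon N$. If $v$ is supported on $S^c$ and $x\in X$, then
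$$\|x\|_E\le D_0\|(x-v)_S\|_E\le D_0\|x-v\|_E.$$
Hence $\|v\|_E\le(1+D_0)\operatorname{dist}_E(v,X)$. ∎

**Proof of Theorem 2:** Theorem 1(iii) shows that (a) implies (b). Taking $\varepsilon=1/4$ shows that (b) implies (c).

Assume (c), and write $\|x\|_E^r=\||x|^r\|_F$. Fix $y$ and finitely many disjoint nonempty sets $I_i$ in its support. Put $a_i=\|y_{I_i}\|_2$. Let $f\ge0$ be a norming functional for $(a_i^r)$ in $F$, and put $w_i=f_ia_i^r/\|a\|_E^r$. Then $\sum_iw_i=1$, and for every set $R$ of indices,
$$\|a_R\|_E^r\ge\|a\|_E^r\sum_{i\in R}w_i .$$

Let $Y_i$ be the space given by Lemma 7 for $y_{I_i}$. Form a direct sum $X\subset\mathbb R^N$ of copies of the spaces $Y_i$, placed on disjoint sets of coordinates. Then $\dim X=N/2$. Let $w_i'$ be the proportion of coordinates occupied by copies of $Y_i$. Choose the numbers of copies so that $\sum_i|w_i-w_i'|\le(1-\theta)/2$.

Take $S$ from (c). Let $R$ be the set of $i$ for which some copy of $Y_i$ has a coordinate outside $S$. Since $|S^c|\ge(1-\theta)N$, we have $\sum_{i\in R}w_i'\ge1-\theta$, and so $\sum_{i\in R}w_i\ge(1-\theta)/2$.

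For each $i\in R$ choose one such coordinate, and take the corresponding vector from Lemma 7. Let $x\in X$ be the sum of these vectors. It has the numbers $a_i$, $i\in R$, among its coordinates, while $|x_S|$ is dominated by a rearrangement of $|y|$. Hence
$$\Big(\frac{1-\theta}2\Big)^{1/r}\|a\|_E\le\|x\|_E\le D\|x_S\|_E\le D\|y\|_E ,$$
which is (a). ∎

**Proof of Theorem 3:** Assume (d). Put $\theta'=(1+\theta)/2$, and choose an integer $N_0$ such that $\theta(N+1)\le\theta'N$ for $N\ge N_0$. Let $n\ge N_0$ and $N>2n$. An $n$-dimensional subspace of $E^N$ lies in an $\lceil N/2\rceil$-dimensional subspace of $E^{2\lceil N/2\rceil}$. So it embeds with distortion $D$ into some $E^m$ with $m\le\theta'N$. After a bounded number of such steps, every $n$-dimensional subspace of $E^{6n}$ embeds into $E^{2n}$, with a distortion $D'$ independent of $n$.

With $N=6n$, Lemma 8 gives $b\sqrt N\le C(D')^5\mu$. Truncating the coordinates of $g$ at a level $t$, we get
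$$\mu\le t\lambda(N)+b\sqrt N\,\big(\mathbb E\,g_1^2\mathbf 1_{|g_1|>t}\big)^{1/2}.$$
For a large $t$ depending only on $D'$, the last term is at most $\mu/2$. So $b\sqrt N\le C(D')^5\cdot2t\lambda(N)$, which is (2) for these $N$. For a general $N$, regard $x$ as a vector in $\mathbb R^{6N_0N}$ and use $\lambda(6N_0N)\le6N_0\lambda(N)$.

Now let $\|x\|_E=\inf\{\rho>0:\sum_j\varphi(|x_j|/\rho)\le1\}$ be an Orlicz norm. Cotype 2 implies (a), as shown in Section 4. By Theorem 2, conditions (a), (b), (c) are equivalent, and (c) clearly implies (d). It remains to deduce cotype 2 from (2).

Put $\psi(t)=\varphi(t)/t^2$ and $t_m=1/\lambda(m)$, so that $\varphi(t_m)=1/m$ and $\psi(t_m)=\lambda(m)^2/m$. Applying (2) to $e_1+\dots+e_m$ gives $\psi(t_m)\le C_E^2\psi(t_N)$ for $m\le N$. By convexity $t_{m+1}\ge t_m/2$, so $\psi(t_m)/2\le\psi\le4\psi(t_m)$ on $[t_{m+1},t_m]$. Therefore
$$\psi(t)\le8C_E^2\,\psi(s)\qquad(0<s\le t\le1).$$
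Thus $\varphi(\sqrt u)$ is increasing and $\varphi(\sqrt u)/u$ is nonincreasing up to a constant. It follows that the least concave majorant $\chi$ of $\varphi(\sqrt u)$ on $[0,1]$ satisfies $\varphi(t)\le\chi(t^2)\le A\varphi(t)$ for some $A\ge1$.

Let $\|x^l\|_E=1$ and $\sum_lc_l^2=1$, and put $z=(\sum_lc_l^2|x^l|^2)^{1/2}$. By concavity,
$$A\sum_j\varphi(z_j)\ge\sum_j\chi(z_j^2)\ge\sum_lc_l^2\sum_j\varphi(|x_j^l|)=1.$$
Hence $\|z\|_E\ge1/A$, which says that $E$ is 2-concave. For Banach lattices, 2-concavity is equivalent to cotype 2 [L-T, Section 1.f]. ∎

## 4 Remarks

We first verify the examples of the block inequality. If the $u_i$ are disjointly supported Euclidean unit vectors, the map $y\mapsto(\langle y,u_i\rangle)_i$ is a contraction on both $\ell_1$ and $\ell_2$. So every interpolation norm between them satisfies (1), with $M=1$ if it is exact. This includes weak $\ell_p$, $1<p<2$, which has no finite cotype. Closely related descriptions of the interpolation spaces between $\ell_1$ and $\ell_q$ are given in [C-N].

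Next let $E$ be a symmetric norm of cotype 2, and let $M$ be its 2-concavity constant. Put $a_i=\|y_{I_i}\|_2$, omitting the blocks where $y$ vanishes. Choose $j_i\in I_i$ at random, with $P(j_i=j)=y_j^2/a_i^2$. The vector $x=\sum_ia_ie_{j_i}$ satisfies
$$\|a\|_E=(\mathbb E\|x\|_E^2)^{1/2}\le M\|(\mathbb E|x|^2)^{1/2}\|_E\le M\|y\|_E .$$

The power of $\varepsilon$ in $L$ and in Theorem 1(ii) cannot be improved. Take a 4-regular expander on $n+1$ vertices, with $N=2(n+1)$ oriented edges, and let $X$ consist of the gradients $(f(u)-f(v))_{uv}$. Suppose $|S|\le n+\varepsilon N$, $\varepsilon N\ge1$, and restriction to $S$ is injective on $X$. Then $S$ contains a spanning tree, and some edge splits this tree into two parts of size at least $n/4$. The gradient of the indicator of one part has at least $cN$ entries equal to $\pm1$. At most $\varepsilon N+1$ of them lie in $S$. So $L$, and the constant for $E=\ell_1$, must be at least $c/\varepsilon$.

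Symmetry cannot be replaced by unconditionality, even under cotype 2. For $h\times h$ matrices $v,w$, let $\|(v,w)\|$ be the sum of the Euclidean norms of the rows of $v$ and of the columns of $w$. Let $X=\{(v,v)\}$. A set $S$ with $|S|\le3h^2/2$ omits at least $h^2/4$ entries of one of the two matrices, say the first. Then it omits $u\ge h/4$ entries of one column. If $v$ is their indicator and $x=(v,v)$, then $\|x\|\ge u$ and $\|x_S\|\le\sqrt u$.

We do not know whether (d) implies the block inequality for every symmetric norm. Our proof also gives no efficient way of finding the set $S$.

## References

[B-K-M-T] A. Basu, P. K. Kothari, R. Meka and S. Tudose, Optimal sparsifiers for Abelian Cayley graphs, arXiv:2607.08261 (2026).

[B-K-T] J. Bourgain, N. J. Kalton and L. Tzafriri, Geometry of finite dimensional subspaces and quotients of $L_p$, Lecture Notes in Math. 1376, Springer (1989), 138–175.

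[C] M. Cwikel, Monotonicity properties of interpolation spaces, Ark. Mat. 14 (1976), 213–236.

[C-N] M. Cwikel and P. Nilsson, An alternative characterization of normed interpolation spaces between $\ell^1$ and $\ell^q$, preprint (2017).

[D-K] F. Dai and E. Kosov, Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$, arXiv:2612.02223 (2026).

[F-G] O. Friedland and O. Guédon, Sparsity and non-Euclidean embeddings, Israel J. Math. 197 (2013), 329–345.

[G] E. D. Gluskin, The diameter of the Minkowski compactum is approximately equal to $n$, Funct. Anal. Appl. 15 (1981), 57–58.

[J-S1] W. B. Johnson and G. Schechtman, Embedding $\ell_p^m$ into $\ell_1^n$, Acta Math. 149 (1982), 71–85.

[J-S2] W. B. Johnson and G. Schechtman, Very tight embeddings of subspaces of $L_p$, $1\le p<2$, into $\ell_p^n$, Geom. Funct. Anal. 13 (2003), 845–851.

[K] B. S. Kashin, Sections of some finite-dimensional sets and classes of smooth functions (in Russian), Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351.

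[L-T] J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II, Springer (1979).

[N-Z] A. Naor and A. Zvavitch, Isomorphic embedding of $\ell_p^n$, $1<p<2$, into $\ell_1^{(1+\varepsilon)n}$, Israel J. Math. 122 (2001), 371–380.

[R-R] V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147 (2026).

[Si] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626–633.

[Sim] Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$, arXiv:2612.13781 (2026).

[S-S] D. A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel J. Math. 190 (2012), 83–91.
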